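\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\square$\medbreak}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{{\cal F}}
\newcommand{\U}{{\cal U}}

\title{Time versus Error in Conflict Resolution with Simultaneous Successful
Transmissions: Tight Order, and Leading Constants for Large Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study non-adaptive conflict resolution among at most $k$ of $n$ stations, on a channel with feedback that delivers up to $d<k$ messages per slot. De Bonis gave an error-free protocol with $O(\frac kd\ln\frac{en}k)$ slots, and Zhang recently proved that this order is optimal. We strengthen these results in two directions. Allow an error probability $\eps\in[0,1/2]$, put $L=\min\{\ln\frac1\eps,\,k\ln\frac{en}k\}$, and let
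\[
\Phi=\frac kd+\frac Ld\ln\Big(e\min\Big\{\frac kd,\ \frac kL\ln\frac{en}k\Big\}\Big).
\]
First, suppose that $k/d$, $n/k$ and $d/\ln\ln(n/k)$ tend to infinity. We prove that the optimal number of slots is $(1+o(1))\Phi$ whenever $\ln\frac1\eps=o(k\ln\frac nk)$, and that for $\eps=0$ it lies between $1-o(1)$ and $e+o(1)$ times $\frac kd\ln\frac nk$. Second, we prove that the optimum is $\Theta(\Phi)$ for all values of the parameters, with absolute constants. The previously known tight order is the case $\eps=0$. The exact leading term comes from frames of harmonically decreasing sizes, matched by a Kraft-type inequality valid for every Boolean matrix.
\end{abstract}

\section{Introduction}
When many stations share one channel, their transmissions have to be scheduled so that every message eventually gets through. Receivers that separate several packets at once make this task easier, and it is natural to ask exactly how much time they save.

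In the model of De Bonis \cite{db}, there are $n$ synchronized stations, and an unknown set of at most $k$ of them is {\em active} at time zero. If at most $d$ active stations transmit in a slot, they all succeed, are told so by the channel, and become inactive. If more than $d$ transmit, there is a {\em conflict} and nobody succeeds. We call $d$ the {\em capacity} of the channel. A protocol is {\em non-adaptive} if the slots of each station are chosen before the execution starts. The choice may be random. The protocol has {\em error} $\eps$ if, for each fixed set of at most $k$ active stations, the probability that some station is still active at the end is at most $\eps$. Error $0$ corresponds to the deterministic protocols of \cite{db}.

For $d=1$ and $\eps=0$, Koml\'os and Greenberg \cite{kog} achieved $O(k\ln(en/k))$ slots, and this is optimal (see \cite{cms,cr}). For general $d$, De Bonis \cite{db} proved the upper bound $O(\frac kd\ln\frac{en}k)$ and, for $k\ge3(d+1)$, the lower bound $\Omega\big(\frac k{d\ln(k/d)}\ln\frac n{k(d+1)}\big)$. Zhang \cite{zh} has recently closed this gap by showing that the upper bound has the right order for all $d<k\le n$. That result does not locate the leading constant: for the underlying problem on equal unions, the lower and upper constants reported in \cite{zh} are $1/2185$ and $24$. It also concerns only protocols that never fail.

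Protocols for $d=1$ that may fail on a small fraction of the active sets were studied by De Bonis and Vaccaro \cite{dv}. The stacked lookup tables of Fleischhacker, Larsen, Obremski and Simkin \cite{flos} solve a closely related peeling problem with $O(k+\ln\frac1\eps\ln\ln\frac1\eps)$ cells, where a cell plays the role of a slot of capacity one.

\subsection{Our results}
Let $t_{KG}(k,d,n,\eps)$ be the minimum number of slots of a non-adaptive protocol with error $\eps$. Throughout the paper $1\le d<k\le n$, $0\le\eps\le1/2$, and
\[
\Lambda=\ln\frac{en}k,\quad L=\min\Big\{\ln\frac1\eps,\,k\Lambda\Big\},\quad
R=\min\Big\{\frac kd,\,\frac{k\Lambda}L\Big\},\quad \Phi=\frac{k+L\ln(eR)}d .
\]
For $\eps=0$ this means $L=k\Lambda$, $R=1$ and $\Phi=k(1+\Lambda)/d$.

Section \ref{sec:def} expresses protocols as codes and presents frames and stopping sets, the structures behind our upper and lower bounds respectively. Section \ref{sec:bounds} proves the bounds, with one technical claim deferred to the Appendix. We obtain the following two theorems.

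\begin{theorem}\label{thm:sharp}
Consider a sequence of parameters such that
\begin{equation}\label{eq:regime}
k/d\to\infty,\qquad n/k\to\infty,\qquad d/\ln\ln(n/k)\to\infty .
\end{equation}
\begin{enumerate}
\item[(i)] For arbitrary $\eps\in[0,1/2]$, one has $t_{KG}(k,d,n,\eps)\ge(1-o(1))\Phi$.
\item[(ii)] If $\ln(1/\eps)=o(k\ln(n/k))$, then $t_{KG}(k,d,n,\eps)=(1+o(1))\Phi$.
\item[(iii)] For error-free protocols,
\[
(1-o(1))\frac kd\ln\frac nk\ \le\ t_{KG}(k,d,n,0)\ \le\ (e+o(1))\frac kd\ln\frac nk .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:order}
For all $1\le d<k\le n$ and $0\le\eps\le1/2$, one has $t_{KG}(k,d,n,\eps)=\Theta(\Phi)$, with absolute constants.
\end{theorem}

The case $\eps=0$ of Theorem \ref{thm:order} is due to \cite{db,zh}. The theorem shows that the lower bound $\Omega(k\Lambda/d)$ survives an error of $e^{-\alpha k\Lambda}$ for every fixed $\alpha>0$. It also shows that error $e^{-k}$ costs a factor $\Theta(\ln(e\min\{k/d,\Lambda\}))$ more than constant error. Our lower bounds allow the stations to share random bits, while our protocols use only private bits and fixed tables.

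Several of our tools have earlier sources. The upper bound of Theorem \ref{thm:order} is a routine combination of the halving schemes of \cite{kog,db,flos}. The upper bound in Theorem \ref{thm:sharp}(iii) adapts the random coding argument for list-decoding superimposed codes (see \cite{dvps}). Blocking a protocol with $d+1$ groups of equal union comes from \cite{afk,db}. Claim 1 below refines the population lemma of \cite{zh} and uses the same exposure argument, and the repair of independent copies through witnesses also appears in \cite{zh}. Maximizing a weighted density to obtain a spread family is familiar from sunflower arguments \cite{alwz}. The principle that a slot helps with few sizes of the active set underlies the lower bounds of \cite{ablp,ffm}. What we add is the matching pair of Theorems \ref{thm:harm} and \ref{thm:kraft}, and the count of stopping sets over many sizes, uniform in $d$, in Theorem \ref{thm:multi}.

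\section{Combinatorial Structures}\label{sec:def}
We write $[m]=\{1,\dots,m\}$, $D=d+1$ and $\kappa=k/D$. A schedule is a $t\times n$ Boolean matrix $M$, and we identify its $i$-th row with the set $M_i\subseteq[n]$ of stations scheduled in slot $i$. For an active set $S=S_0$, put $S_i=S_{i-1}\setminus M_i$ if $|S_{i-1}\cap M_i|\le d$, and $S_i=S_{i-1}$ otherwise. We say that $M$ {\em resolves} $S$ if $S_t=\emptyset$. By induction, $S\subseteq S'$ implies $S_i\subseteq S_i'$ for all $i$. Hence subsets of resolved sets are resolved.

\begin{definition}
A $t\times n$ Boolean matrix is an $\eps$-almost KG $(k,d,n)$-code of length $t$ if it resolves all but at most $\eps\binom nk$ of the $k$-subsets of $[n]$.
\end{definition}

\begin{theorem}\label{thm:equiv}
The minimum length of an $\eps$-almost KG $(k,d,n)$-code is $t_{KG}(k,d,n,\eps)$.
\end{theorem}
\proof
A protocol with error $\eps$ fails on an expected fraction at most $\eps$ of the $k$-sets, so one of its outcomes is such a code. Conversely, permute the columns of a code uniformly at random. Each $k$-set, and therefore each smaller set, is then resolved with probability at least $1-\eps$.
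\qed

From its definition by protocols, $t_{KG}$ is nondecreasing in $k$ and $n$ and nonincreasing in $\eps$. Our protocols are concatenations of the following blocks.

\begin{definition}
A frame of size $N$ consists of $N$ consecutive slots. Each station is scheduled in exactly one of them, chosen uniformly and independently of all other choices.
\end{definition}

If $s'\ge1$ stations remain active after a frame, they occupy at most $j=\lfloor s'/D\rfloor$ of its slots. So, for $j\le N$, the probability that the remaining set is a prescribed set of size $s'$ is at most
\begin{equation}\label{eq:frame}
\binom Nj\Big(\frac jN\Big)^{s'} .
\end{equation}

\begin{theorem}\label{thm:halve}
Let $d\le k_2\le k_1\le n$ and $\xi>0$ be real numbers.
\begin{enumerate}
\item[(a)] At most $k_1$ active stations can be reduced to at most $k_2$, with error $e^{-\xi}$, in $O((k_1+\xi\ln(ek_1/k_2))/d)$ slots.
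\item[(b)] {\rm(De Bonis \cite{db})} At most $k_1$ active stations can be resolved without error in $O((k_1/d)\ln(en/k_1))$ slots.
\item[(c)] At most $k/R$ active stations can be resolved without error in $O(1+L/d+(k\ln R)/(dR))$ slots.
\end{enumerate}
\end{theorem}
\proof
Let $s\ge D$ be an integer, and run a frame of size $\lceil e^9s/D\rceil$ on at most $s$ stations. For $s/2<s'\le s$ we have $j\le s'/2$, so (\ref{eq:frame}) is at most $e^j(j/N)^{s'-j}\le e^{s/2-9s/4}$. Summing over at most $2^s$ sets, more than $s/2$ stations remain with probability at most $e^{-s}$. After $b$ such frames this probability is at most $e^{-sb}$.

For (a), use $b=\lceil\xi/s\rceil+1$ frames for each $s=\lfloor k_1/2^r\rfloor$, $r=0,1,\dots$, as long as $s>k_2$. Stage $s$ has $O((s+\xi)/d)$ slots and error $e^{-\xi-s}$, and $\sum_{s\ge2}e^{-s}<1$.

For (b), use $b=\lceil\ln(en/s)\rceil+1$ as long as $s>d$. There are at most $(en/s)^s$ sets of size at most $s$, so some outcome of stage $s$ works for all of them. Fix these outcomes and add a last slot in which everybody transmits. The $r$-th stage has $O(2^{-r}(k_1/d)(\ln(en/k_1)+r))$ slots, which sums to the stated bound.

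For (c), one slot suffices if $R=k/d$. Otherwise $k\Lambda/R=L$, and we apply (b).
\qed

If $L=k\Lambda$, then $R=1$ and (c) is a complete protocol. Otherwise $\eps=e^{-L}$, and we run (a) from $k$ to $k/R$ with $\xi=L$, followed by (c). In both cases
\begin{equation}\label{eq:upper}
t_{KG}(k,d,n,\eps)=O(\Phi).
\end{equation}

The lower bounds count the configurations that the locally thin codes of \cite{db} forbid.

\begin{definition}
A nonempty set $S\subseteq[n]$ is a stopping set of $M$ if every row contains either none or at least $D$ of its elements.
\end{definition}

\begin{theorem}\label{thm:stop}
Let $M$ be an $\eps$-almost KG $(k,d,n)$-code of length $t$. Then $t\ge k/d$, and a uniform $k$-set contains a stopping set with probability at most $\eps$. For each $m\le k$, there are at most $\eps\binom nm$ stopping sets of size $m$.
\end{theorem}
\proof
Some $k$-set is resolved, and a slot removes at most $d$ stations. When a stopping set is active no station succeeds, so no superset of it is resolved. Finally, a uniform $m$-subset of a uniform $k$-set is uniform.
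\qed

\section{Upper and lower bounds}\label{sec:bounds}
We use two standard tail bounds \cite{jlr}. A sum of at most $k$ independent $0/1$ variables exceeds its mean by at least $z\ge0$ with probability at most $e^{-2z^2/k}$. A hypergeometric variable of mean $\mu$ has variance at most $\mu$, and is at most $\mu-z$ with probability at most $e^{-z^2/(2\mu)}$.

In proofs under (\ref{eq:regime}) we fix $\eta\in(0,1/8)$ and let $\eta\to0$ at the end. Inequalities are asserted for all sufficiently late terms of the sequence. Terms $o(\cdot)$ may depend on $\eta$, while constants in $O(\cdot)$ are absolute.

The quantity $\Phi$ is nondecreasing in $L$, so $k/d\le\Phi\le k(1+\Lambda)/d$. Put $L_0=\max\{k/\Lambda,\sqrt k\}$. At $L=L_0$ we have $R\le\min\{\Lambda^2,k\}$. Hence, under (\ref{eq:regime}), $\Phi=(1+o(1))k/d$ for all $L\le L_0$. For such $L$, the lower bound of Theorem \ref{thm:sharp} follows from $t\ge k/d$, and the upper bound follows from the case $L=L_0$. In proving Theorem \ref{thm:sharp} we may therefore assume $L\ge L_0$, which gives
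\begin{equation}\label{eq:wlog}
L\to\infty,\qquad L\ge k/\Lambda,\qquad \ln(eR)\le\ln(e\Lambda^2)=o(d).
\end{equation}

We start with the construction that attains the leading constant.

\begin{theorem}\label{thm:harm}
Let $H>0$, $0<\eta<1$, and let $1\le a<b$ be integers. Run frames of sizes $N_i=\lceil H/(Di)\rceil$ for $i=a,\dots,b$, and let $\tau$ be their total size. If $s\le\eta H/a$ stations are active, the probability that at least $H/b$ of them remain is at most
\[
2^\tau(b+1)^s\exp\big(-H(1-\eta\ln(e/\eta))\big).
\]
\end{theorem}
\proof
A history specifies for each active station the frame in which it succeeds, if any. There are at most $(b+1)^s$ histories. Fix one in which at least $H/b$ stations remain. Let $s_i$ be the number of stations active after frame $i$, and put $z_i=is_i/H$. Then $z_a\le\eta$, $z_b\ge1$ and $z_{i+1}\le z_i+z_i/i$.

Let $g(z)=\max\{0,\ln(1/z)\}$. If $z_i<1$, then $\lfloor s_i/D\rfloor\le z_iN_i$. So by (\ref{eq:frame}), given that the earlier frames follow the history, frame $i$ does so with probability at most $2^{N_i}e^{-s_ig(z_i)}$. This is trivially true also for $z_i\ge1$. Since $g$ is nonnegative and nonincreasing,
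\[
s_ig(z_i)=H\,\frac{z_i}i\,g(z_i)\ge H\int_{z_i}^{z_{i+1}}g(z)\,dz\qquad(a\le i<b).
\]
The integrals add up to at least $\int_\eta^1g(z)\,dz=1-\eta\ln(e/\eta)$. A union bound over the histories completes the proof.
\qed

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:regime}). If $\ln(1/\eps)=o(k\Lambda)$, then $t_{KG}(k,d,n,\eps)\le(1+o(1))\Phi$. Moreover, $t_{KG}(k,d,n,0)\le(e+o(1))k\Lambda/d$.
\end{theorem}
\proof
For the first bound, note that $\eps=e^{-L}$ and $R\to\infty$. We use three phases, each with error $e^{-L}/3$.

{\em Phase 1.} If $L\ln R>k/\eta$, skip this phase. Otherwise $L=o(k)$, and we run one frame of size $N=\lceil(1+\eta)k/d\rceil$. Suppose that $s'>\eta k$ stations remain. The $j\le s'/D$ slots that they occupy have expected load at most $kj/N\le s'/(1+\eta)$. So the load of some set of slots exceeds its mean by at least $\eta^2k/(1+\eta)$. This has probability at most $2^Ne^{-\eta^4k}\le e^{-L}/3$. Whether or not the phase is skipped, we are left with at most $\min\{k,\eta d\Phi\}$ stations.

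{\em Phase 2.} Reduce their number to at most $k_1=k/\ln^4R$ by Theorem \ref{thm:halve}(a). This takes $O(\eta\Phi+(L/d)\ln\ln R)=O(\eta\Phi)$ slots.

{\em Phase 3.} Reduce their number to at most $k/R$. If $L<k/\ln^2R$, Theorem \ref{thm:halve}(a) does this in $o(k/d)$ slots. Otherwise apply Theorem \ref{thm:harm} with
\[
H=\frac{(1+\eta)L}{1-\eta\ln(e/\eta)},\qquad a=\lfloor\eta H/k_1\rfloor,\qquad b=\lceil HR/k\rceil .
\]
Here $a\to\infty$ and $b/a\sim R/(\eta\ln^4R)$, so $a<b$ and $\sum_{i=a}^b1/i\le\ln R$. Rounding the frame sizes costs at most $b\le H/d+1$ slots. Thus $\tau\le(H/d)\ln(eR)+1$, which is $o(L)$ by (\ref{eq:wlog}). Also $k_1\ln(b+1)=O(k_1(\ln R+L/k))=o(L)$. The error is therefore at most $e^{-(1+\eta-o(1))L}\le e^{-L}/3$.

Theorem \ref{thm:halve}(c) resolves the remaining stations in $o(\Phi)$ slots. The total length is at most $(1+O(\eta\ln(1/\eta)))\Phi$.

For the second bound, let $\ell=\lfloor\kappa\rfloor$ and $m=\lceil\eta k\rceil$, and take $b=\lceil(1+\eta)\Lambda\rceil$ frames of size $N=\lceil e\ell\rceil$. Whatever the active set, a frame has at most $\ell$ slots with a conflict. So if $m$ stations can survive all frames, there are $\ell$ slots in each frame that contain all the choices of some $m$ stations. As $N=o(m)$, this has probability at most
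\[
\binom nm2^{Nb}e^{-mb}\le\exp\big(m(\Lambda+\ln(1/\eta))-(1-o(1))mb\big)<1 .
\]
Fix an outcome for which it does not happen, and resolve the at most $\eta k$ survivors by Theorem \ref{thm:halve}(b). The total length is at most $(e+O(\eta))k\Lambda/d$.
\qed

We turn to lower bounds. The first one rests on the following Kraft-type inequality, obtained by repeatedly deleting a sparsest row.

\begin{theorem}\label{thm:kraft}
For every $t\times n$ Boolean matrix there are nonempty sets $W_2,W_3,\ldots\subseteq[n]$ such that every row meeting $W_j$ contains at least $|W_j|/j$ of its elements, and
\[
\sum_{j\ge2}\ln\frac n{|W_j|}\le t .
\]
\end{theorem}
\proof
Let $V_0=[n]$. As long as some row meets $V_r$, choose such a row $M_i$ with the smallest density $p_r=|M_i\cap V_r|/|V_r|$, and put $V_{r+1}=V_r\setminus M_i$. There are at most $t$ steps. Let $W_j$ be the first $V_r$ with $p_r\ge1/j$, or the final set if there is no such $r$. This set has the required density property, and
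\[
|W_j|\ge n\prod_{r:\,p_r<1/j}(1-p_r)>0 .
\]
Step $r$ occurs in this product for at most $(1-p_r)/p_r$ values $j\ge2$. Each time, it contributes $-\ln(1-p_r)\le p_r/(1-p_r)$ to the sum. So every step contributes at most $1$ in total.
\qed

\begin{theorem}\label{thm:lower}
Under (\ref{eq:regime}), one has $t_{KG}(k,d,n,\eps)\ge(1-o(1))\Phi$.
\end{theorem}
\proof
Let $M$ be an $\eps$-almost KG $(k,d,n)$-code of length $t$. We may assume $t\le\Phi$. Take the sets $W_j$ of Theorem \ref{thm:kraft}, and put $G_j=\ln(n/|W_j|)\ge0$ and $j_1=\max\{2,\lceil\kappa/\Lambda^2\rceil\}$. For $j_1\le j\le(1-4\eta)\kappa$, let
\[
m=\lceil(1+\eta)Dj\rceil,\qquad r=\lfloor2tDe^{-\eta^2D/4}\rfloor,\qquad s=m+r .
\]
By (\ref{eq:regime}), $r\le k/\Lambda^4$, and so $s\le(1+2\eta)Dj\le k$. All estimates below are uniform in $j$. We first show that a uniform $k$-set $S$ satisfies
\begin{equation}\label{eq:Pj}
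P_j:=\Pr\{|S\cap W_j|\ge s\}\le e^{-(1-\eta)L}.
\end{equation}

We may assume $|W_j|\ge s$. Let $A$ be a uniform $m$-subset of $W_j$. A row that meets $W_j$ contains at least $D$ elements of $W_j$, and on average at least $(1+\eta)D$ elements of $A$. It contains fewer than $D$ elements of $A$ with probability at most $e^{-\eta^2D/4}$. By Markov's inequality, with probability at least $1/2$ we can bring all such rows up to $D$ by adding at most $r$ elements of $W_j$ to $A$. Adding further elements of $W_j$ then gives a stopping set of size exactly $s$. Hence a uniform $s$-subset of $W_j$ is a stopping set with probability at least $\frac12\binom nr^{-1}$.

Given $|S\cap W_j|\ge s$, a uniform $s$-subset of $S\cap W_j$ is uniform in $W_j$. So Theorem \ref{thm:stop} gives $P_j\le2\binom nr\eps$. This proves (\ref{eq:Pj}), because $\eps\le e^{-L}$ and, by (\ref{eq:wlog}),
\[
\ln\Big(2\binom nr\Big)\le\ln2+\frac k{\Lambda^4}(\Lambda+4\ln\Lambda)=o(L).
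\]

We draw two consequences. The mean of $|S\cap W_j|$ is $ke^{-G_j}$. If it were at least $(1+\eta)s$, Chebyshev's inequality would give $P_j=1-o(1)$. Therefore
\begin{equation}\label{eq:G1}
G_j\ge\ln(\kappa/j)-3\eta .
\end{equation}
Next, if $|W_j|\ge2s$, then drawing the elements of $S$ one at a time shows that $P_j\ge(e^{-G_j}/2)^s$. If $|W_j|<2s$, then $G_j\ge\Lambda-2$. With $\lambda=L/D$ and $f(y)=\min\{\Lambda,\lambda/y\}$, both cases give
\begin{equation}\label{eq:G2}
G_j\ge(1-3\eta)f(j)-2 .
\end{equation}

It remains to add up these bounds. The integral $I=\int_1^\kappa f(y)\,dy$ equals $\lambda\ln\kappa$ if $\lambda\le\Lambda$, and $\lambda\ln(eR)-\Lambda$ otherwise. In both cases $\lambda\ln(eR)-2f(1)\le I\le\lambda\ln(eR)$. Since $f(y)\ge f(1)/y$, we have $f(1)\le I/\ln\kappa=o(\Phi)$. The interval $[1,j_1]$ contributes at most $f(1)+\kappa/\Lambda=o(\Phi)$ to $I$. For fixed $\beta\in(0,1)$, the interval $[\beta\kappa,\kappa]$ contributes at most $\lambda\ln(1/\beta)$. As $f$ is nonincreasing,
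\begin{equation}\label{eq:sumf}
\sum_{j_1\le j\le\beta\kappa}f(j)\ge\lambda\ln(eR)-\lambda\ln(1/\beta)-o(\Phi).
\end{equation}
Note that $\Phi\sim\kappa+\lambda\ln(eR)$. There are two cases.
\begin{itemize}
\item Case 1: $L\ge\eta^2k$. At $L=\eta^2k$ we have $R\to\infty$, so $\kappa=o(\Phi)$ by the monotonicity of $\Phi$. Inequalities (\ref{eq:G2}) and (\ref{eq:sumf}) with $\beta=1-4\eta$ give $\sum_jG_j\ge(1-O(\eta))\Phi$.
\item Case 2: $L<\eta^2k$. Now $\lambda\ln(1/\eta)\le\eta\kappa$. By (\ref{eq:G2}) and (\ref{eq:sumf}) with $\beta=\eta$, the terms with $j\le\eta\kappa$ add up to at least $\lambda\ln(eR)-O(\eta\Phi)$. By (\ref{eq:G1}) and $\int_0^1\ln(1/y)\,dy=1$, the terms with $\eta\kappa<j\le(1-4\eta)\kappa$ add up to at least $(1-O(\eta\ln(1/\eta)))\kappa$.
\end{itemize}
In both cases, Theorem \ref{thm:kraft} gives $t\ge(1-O(\eta\ln(1/\eta)))\Phi$.
\qed

Theorems \ref{thm:upper} and \ref{thm:lower} together prove Theorem \ref{thm:sharp}.

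For small $d$, a random set leaves too many rows to repair, and we need another source of stopping sets. The next theorem examines $J$ sizes at once. It finds one size at which the rows exert only a $1/J$ share of their total effect.

\begin{theorem}\label{thm:multi}
There are absolute constants $c>0$ and $\Gamma_0\ge1$ with the following property. Let $u_0\ge4$ and $J\ge1$ be integers, and let $\Gamma\ge\max\{\Gamma_0,4^J\}$. If
\[
k\ge2^JDu_0,\qquad n\ge2^JDu_0e^\Gamma,\qquad \eps\le e^{-Du_0\Gamma/J},
\]
then $t_{KG}(k,d,n,\eps)>cu_0\Gamma$.
\end{theorem}
\proof
Put $U=2^Ju_0$, $X=u_0\Gamma/J$, $y_*=u_0/\Gamma^2$ and $\U=\{u_0,2u_0,\dots,2^{J-1}u_0\}$. By monotonicity we may assume $k=DU$ and $n=\lceil ke^\Gamma\rceil$. Suppose that $M$ is an $\eps$-almost KG $(k,d,n)$-code of length $t\le cu_0\Gamma$. We will reach a contradiction when $c$ is small and $\Gamma_0$ is large. The constants in $O(\cdot)$ depend on neither. Since $J\le\ln\Gamma$ and $2^J\le\sqrt\Gamma$,
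\begin{equation}\label{eq:UX}
U\le X\,\Gamma^{-1/2}\ln\Gamma .
\end{equation}

For a sequence $B$ of stations, with repetitions allowed, let $Z(B)$ be the set of rows that $B$ {\em misses}, that is, those containing no entry of $B$. We say that $B$ {\em hits} the other rows. We need the following claim, which is proved in the Appendix.

\medskip\noindent{\bf Claim 1.} {\em There are a nonempty set $W\subseteq[n]$, numbers $y_1,\dots,y_t\in[y_*,U]$, and numbers $E_u\ge0$ with $\sum_{u\in\U}E_u\le44t$, such that the following hold.
\begin{enumerate}
\item[(a)] $\ln(n/|W|)\le J\ln(U/y_*)=O(\ln^2\Gamma)$.
\item[(b)] Every $x\in W$ satisfies $\sum_{i:\,x\in M_i}(y_i-y_*)\le2t$.
\item[(c)] Let $u\in\U$ and $\theta_i=\max\{1,u/y_i\}$. Call a sequence good if each of its subsequences $B$ of length at least $u/2$ satisfies $\sum_{i\in Z(B)}\ln\theta_i\le E_u$. Then a uniform element of $W^u$ is good with probability at least $3/4$.
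\end{enumerate}}

{\em Choosing the size.} Let $p_i=|M_i\cap W|/|W|$, and let $h$ be the binary entropy in nats. For uniform $A\in W^u$, the entropy of $Z(A)$ is at most $h_u=\sum_ih((1-p_i)^u)$. The inequality $h(z)\le2\sqrt{z(1-z)}$ bounds the $i$-th term by $2\sqrt{p_iu\,e^{-p_iu}}$. These bounds sum to $O(1)$ over $u\in\U$, uniformly in $p_i$. We can therefore fix $u\in\U$ with
\[
\Delta:=E_u+4h_u+1=O(t/J+1)=O(cX+1).
\]
By Markov's inequality, with probability at least $3/4$ the set $Z(A)$ takes a value whose probability is at least $e^{-4h_u}$. There are at most $e^{4h_u}$ such values. So for some $Z_0$,
\begin{equation}\label{eq:Z0}
\Pr\{A\mbox{ is good and }Z(A)=Z_0\}\ge e^{-4h_u}/2 .
\end{equation}

{\em A spread family.} Call row $i$ {\em hard} if $y_i\ge2y_*$. For an integer $v\in[u/2,u]$ and $Z\subseteq[t]$, let $\F(v,Z)$ be the set of good sequences in $W^v$ that miss every row of $Z$ and hit every hard row outside $Z$. Put $\rho(v,Z)=|\F(v,Z)|/|W|^v$, and fix a pair $(v,Z)$ that maximizes
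\[
\rho(v,Z)\,e^{v\Gamma/4}\prod_{i\in Z}\theta_i .
\]
Write $\F=\F(v,Z)$ and $\rho=\rho(v,Z)$. The maximum is positive by (\ref{eq:Z0}). So $\F$ contains a good sequence, and $\prod_{i\in Z}\theta_i\le e^{E_u}$. Comparison with $(u,Z_0)$ gives
\begin{equation}\label{eq:rho}
\ln(1/\rho)+(u-v)\Gamma/4\le\Delta .
\end{equation}
Since $X\le u\Gamma$, we get $u-v=O(cu+1/\Gamma)\le u/4$. In particular $v-1\ge u/2$.

Let $B$ be uniform in $\F$. For $i\notin Z$, the members of $\F$ that miss row $i$ lie in $\F(v,Z\cup\{i\})$. By maximality they form a fraction at most $1/\theta_i\le y_i/u$ of $\F$, and for a hard row there are none. Thus
\begin{equation}\label{eq:miss}
\Pr\{B\mbox{ misses row }i\}\le2/\Gamma^2\qquad(i\notin Z).
\end{equation}

Now fix a station $x\in W$ and a position. Take a member of $\F$ that has $x$ in this position, and delete this entry. The result is still good. It lies in $\F(v-1,Z\cup T)$, where $T$ is the set of hard rows outside $Z$ that it misses, and all rows of $T$ contain $x$. The deletion is injective. By maximality and Claim 1(b), the probability that $B$ has $x$ in this position is at most
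\[
\frac1{|W|}\sum_T\frac{\rho(v-1,Z\cup T)}\rho
\le\frac{e^{\Gamma/4}}{|W|}\prod_{i\ {\rm hard},\ x\in M_i}\Big(1+\frac1{\theta_i}\Big)
\le\frac{e^{\Gamma/4+4t/u}}{|W|}.
\]
The last step uses $1/\theta_i\le2(y_i-y_*)/u$ for hard rows. We have $t/u\le c\Gamma$, and Claim 1(a) gives $|W|\ge DUe^{\Gamma-O(\ln^2\Gamma)}$. Summing over the $v\le U$ positions,
\begin{equation}\label{eq:spread}
\Pr\{x\mbox{ occurs in }B\}\le e^{-\Gamma/2}/D .
\end{equation}

{\em Building stopping sets.} Let $W'$ be the set of stations that occur in members of $\F$. The rows of $Z$ are disjoint from $W'$. By (\ref{eq:miss}) and (\ref{eq:spread}), every other row contains at least $D$ elements of $W'$.

Draw $B_1,\dots,B_D$ independently and uniformly from $\F$, and let $Q$ be the set of their entries. For a row $i\notin Z$, the {\em witness} of $B_j$ is its first entry in $M_i$, if there is one. The deficit $\max\{0,D-|Q\cap M_i|\}$ is at most the number of sequences without a witness, plus the number of pairs of sequences with equal witnesses. By (\ref{eq:miss}) and (\ref{eq:spread}), its expectation is at most $2D/\Gamma^2+De^{-\Gamma/2}\le3D/\Gamma^2$.

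Put $r=Du/\Gamma$. The expected total deficit is at most $3tD/\Gamma^2\le r/2$. So with probability at least $1/2$, adding at most $r$ elements of $W'$ turns $Q$ into a stopping set. Its size is at most $Dv+r\le2Du\le k$.

{\em Counting them.} Let $\pi=2Du/n$, so that $e^{-2\Gamma}\le\pi\le1$. For a fixed set $S$ with $|S|\le Dv+r$,
\[
\Pr\{Q\subseteq S\}\le\rho^{-D}\Big(\frac{2Du}{|W|}\Big)^{Dv}
\le\rho^{-D}\Big(\frac n{|W|}\Big)^{Dv}\pi^{|S|-r}.
\]
By Theorem \ref{thm:stop}, the sum of $\pi^{|S|}$ over the stopping sets of size at most $k$ is at most $\eps(1+\pi)^n\le e^{-DX+2Du}$. Also $\pi^{-r}\le e^{2Du}$. Therefore
\[
\frac12\le\rho^{-D}\Big(\frac n{|W|}\Big)^{Dv}e^{4Du-DX}.
\]
Take logarithms and divide by $D$. By (\ref{eq:rho}), Claim 1(a) and (\ref{eq:UX}),
\[
X\le\Delta+O(U\ln^2\Gamma)=O\big(c+\Gamma^{-1/2}\ln^3\Gamma\big)X .
\]
This is false for small $c$ and large $\Gamma_0$.
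\qed

\begin{theorem}\label{thm:lowerall}
For all $1\le d<k\le n$ and $0\le\eps\le1/2$, one has $t_{KG}(k,d,n,\eps)=\Omega(\Phi)$.
\end{theorem}
\proof
Let $t$ be the length of an $\eps$-almost KG $(k,d,n)$-code. Since $t\ge k/d$, it suffices to prove $t=\Omega(L\ln(eR)/D)$ under the assumption $L\ln(eR)\ge128\Gamma_0k$.

Suppose first that $\kappa<2^{23}$, so that $R=O(1)$. Some column is repeated at least $n2^{-t}$ times, and any $D$ stations with equal columns form a stopping set. If $n2^{-t}\ge2D$, Theorem \ref{thm:stop} gives $\eps\ge2^{-(t+1)D}$, so $t+1\ge L/D$. Otherwise $t+2\ge\Lambda\ge L/(\kappa D)$. In both cases $t=\Omega(L/D)$.

Now let $\kappa\ge2^{23}$, and set
\[
J=1+\lfloor\log_{16}R\rfloor,\qquad u_0=\lfloor\kappa/8^J\rfloor,\qquad \Gamma=\frac{J8^JL}{32k}.
\]
We check the hypotheses of Theorem \ref{thm:multi}. From $16^J\le16R\le32\kappa$ we get $8^J\le\kappa/4$, so $u_0\ge4$. From $J\ge\ln(eR)/4$ we get $\Gamma\ge8^J\Gamma_0$. Next, $1\le\Gamma\le RL/(2k)\le\Lambda/2$, so $n=ke^{\Lambda-1}\ge ke^\Gamma$. Finally, $k\ge8^JDu_0$, and hence $Du_0\Gamma/J\le L$. The theorem now gives $t>cu_0\Gamma\ge cJL/(64D)$.
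\qed

Together with (\ref{eq:upper}), this proves Theorem \ref{thm:order}.

\section{Conclusions}
The order of the optimal length of a non-adaptive protocol is now known for every capacity $d<k$ and every error $\eps\le1/2$. Under (\ref{eq:regime}), its leading term is known whenever $\ln(1/\eps)=o(k\ln(n/k))$. Two questions remain. For error-free protocols under (\ref{eq:regime}), we have only placed the leading constant between $1$ and $e$. For $d=O(\ln\ln(n/k))$, our results give the order but not the constant.

\begin{thebibliography}{99}
\bibitem{ablp} N. Alon, A. Bar-Noy, N. Linial, D. Peleg, A lower bound for radio broadcast, {\em J. Comput. System Sci.} 43 (1991), 290--298.
\bibitem{afk} N. Alon, E. Fachini, J. K\"orner, Locally thin set families, {\em Combin. Probab. Comput.} 9 (2000), 481--488.
\bibitem{alwz} R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, {\em Ann. of Math.} 194 (2021), 795--815.
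\bibitem{cms} A. E. F. Clementi, A. Monti, R. Silvestri, Selective families, superimposed codes, and broadcasting on unknown radio networks, {\em Proc. SODA 2001}.
\bibitem{cr} M. Cs\H{u}r\"os, M. Ruszink\'o, Single-user tracing and disjointly superimposed codes, {\em IEEE Trans. Inform. Theory} 51 (2005), 1606--1611.
\bibitem{db} A. De Bonis, Efficient conflict resolution in multiple access channels supporting simultaneous successful transmissions, arXiv:1606.03198 (2016). See also {\em Theoret. Comput. Sci.} 796 (2019), 34--50.
\bibitem{dv} A. De Bonis, U. Vaccaro, $\epsilon$-almost selectors and their applications to multiple-access communication, {\em IEEE Trans. Inform. Theory} 63 (2017).
\bibitem{dvps} A. G. D'yachkov, I. V. Vorob'ev, N. A. Polyansky, V. Yu. Shchukin, Bounds on the rate of disjunctive codes, {\em Probl. Inf. Transm.} 50 (2014).
\bibitem{ffm} M. Farach-Colton, R. J. Fernandes, M. A. Mosteiro, Lower bounds for clear transmissions in radio networks, {\em Proc. LATIN 2006}.
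\bibitem{flos} N. Fleischhacker, K. G. Larsen, M. Obremski, M. Simkin, Invertible Bloom lookup tables with less memory and randomness, arXiv:2306.07583.
\bibitem{jlr} S. Janson, T. \L uczak, A. Ruci\'nski, {\em Random Graphs}, Wiley, 2000, Chapter 2.
\bibitem{kog} J. Koml\'os, A. G. Greenberg, An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels, {\em IEEE Trans. Inform. Theory} 31 (1985), 302--306.
\bibitem{zh} C. Zhang, Equal unions with prescribed group sizes, arXiv:2612.20513 (2026).
\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Claim 1}
For nonempty $W\subseteq[n]$ and $y\in[y_*,U]^t$, let
\[
\omega(W,y)=\max_{x\in W}\sum_{i:\,x\in M_i}(y_i-y_*).
\]
By compactness, we can choose $(W,y)$ to maximize
\begin{equation}\label{eq:pot}
\ln|W|+\frac Jt\Big(\sum_{i=1}^t\ln y_i-\omega(W,y)\Big).
\end{equation}
Comparison with the set $[n]$ and the constant vector $y_*$ gives (a). Replacing each $y_i$ by $(y_i+y_*)/2$ halves $\omega$ and lowers $\sum_i\ln y_i$ by at most $t\ln2$. Hence $\omega\le2t\ln2$, which gives (b).

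For (c), fix $u\in\U$. Put $g_i=\sqrt{uy_i}$ if $y_i\le u$, and $g_i=0$ otherwise. Then $y_i+g_i\le U$ and $\ln(1+g_i/y_i)\ge\frac12\ln\theta_i$. Define
\[
\gamma_u=\frac4u\sum_ig_i=4\sum_{i:\,y_i\le u}\sqrt{y_i/u},\qquad E_u=2\gamma_u+\frac{16t}J .
\]
Each row contributes at most $4/(1-2^{-1/2})<14$ to $\sum_{u\in\U}\gamma_u$. So $\sum_{u\in\U}E_u\le44t$.

Call a set $Z$ of rows {\em heavy} if $\sum_{i\in Z}\ln\theta_i>E_u$, and let
\[
W_Z=\Big\{x\in W:\ \sum_{i\in Z,\ x\in M_i}g_i\le\gamma_u\Big\}.
\]
Suppose that $Z$ is heavy and $W_Z\ne\emptyset$. Replace $W$ by $W_Z$, and $y_i$ by $y_i+g_i$ for $i\in Z$. This raises $\sum_i\ln y_i$ by more than $E_u/2$, and raises $\omega$ by at most $\gamma_u$. The second term of (\ref{eq:pot}) thus grows by more than $8$. By maximality, $|W_Z|\le e^{-8}|W|$ for every heavy $Z$.

Let $A$ be uniform in $W^u$. Fix a set of at least $u/2$ positions, and expose the corresponding subsequence $B$ one entry at a time. Call a step {\em slow} if the set $Z$ of rows missed by the earlier entries is heavy and the new entry lies in $W_Z$. Given the past, a step is slow with probability at most $e^{-8}$.

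If $Z(B)$ is heavy, then the set of missed rows is heavy before every step. Each step that is not slow then lowers the sum of the $g_i$ over the missed rows by more than $\gamma_u$. This sum starts at $u\gamma_u/4$. So at most $u/4$ steps are not slow, and at least $u/4$ steps are slow. There are at most $2^u$ choices of positions and at most $2^u$ choices of slow steps. Hence $A$ fails to be good with probability at most $4^ue^{-2u}$, which is less than $1/4$ since $u\ge4$.
\qed
\end{document}
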